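# MINIMUM CROSS-ENTROPY EXTENSIONS ON A JUNCTION TREE: RELATIVE PRECISION IN POLYNOMIAL TIME, WITH AN OPERATION BOUND INDEPENDENT OF THE DATA

Claude

*Autonomous unpublished manuscript*

Let $P$ and $Q$ be sets of rational probability tables, let $q$ be the maximum-entropy extension of $Q$, and let $p$ be the minimum cross-entropy extension of $P$ with respect to $q$. A bound on the absolute error in $q$ is not enough to determine $p$, because $q$ can have doubly exponentially small probabilities even at treewidth two. Given a junction tree covering $P$ and $Q$, we show how to decide whether $p$ exists, find its support exactly, and represent $\log p$ on that support with uniform error $\varepsilon$. The time is polynomial in the size of the node tables, the input length and $\log(1/\varepsilon)$. The number of operations (arithmetic, comparisons and approximate logarithms) has a bound that does not depend on the given probabilities. The result extends to chains of priors. It also extends to linear equations local to the tree, at a cost polynomial in the length of their coefficients. In a real-number model with exponentials and logarithms, the operation bound holds for log-linear priors on any set of 0/1 vectors with an exact counting oracle.

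*Keywords:* cross-entropy, junction tree, probabilistic database, relative precision, strongly polynomial algorithm

*Classification:* 62H17, 90C25, 68Q25

## 1. INTRODUCTION

The maximum entropy (ME) principle selects a distribution from those with given marginals. The minimum cross-entropy (MCE) principle does the same in the presence of a prior. Malvestuto [15] studied their composition, which arises when the prior too is known only through marginals:

> Two sets $P$ and $Q$ of probability tables are given. If $Q$ has an extension, and $P$ has an extension dominated by the ME extension $q$ of $Q$, find the MCE extension $p$ of $P$ with respect to $q$.

He distinguished three tasks: *consistency*, *relative consistency* and the *numeric computation* of $p$. He showed that $p$ factorizes over any junction tree covering $P$ and $Q$, and proposed to compute it by two runs of iterative proportional fitting, the first for $q$ and the second for $p$. This replaces the joint state space by the node tables. It does not say how long either run must last, or whether $p$ can be computed in time polynomial in the size of those tables.

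Replacing each run by a polynomial-time convex optimization method does not settle the question. Such a method bounds absolute errors, whereas $p$ depends on ratios of values of $q$. These values can be as small as $3^{-2^k}$ on a tree with $O(k^2)$ table entries (Example 2.2). The prior is therefore needed to *relative* precision, on exponentially many states, including states whose effect on the entropy is invisible at any polynomial number of digits.

We prove that this can be done. Suppose that a junction tree covering $P$ and $Q$ is given, and let $N$ be the total number of entries in its node tables and in $P$ and $Q$.

> Consistency and relative consistency can be decided, the support of $p$ can be found exactly, and a sum $\ell$ of node functions with $|\ell-\log p|\le\varepsilon$ on that support can be computed, in a number of operations polynomial in $N$ and $\log(1/\varepsilon)$. The operations are arithmetic operations, comparisons and approximate logarithms. On rational data the algorithm runs in polynomial time on a Turing machine.

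This is Theorem 6.5, which also covers chains of priors of any length. It yields conditional probabilities to relative precision, however rare the evidence is. The underlying Theorem 6.4 allows any linear equations local to the tree, such as prescribed expectations or conditional probabilities, at a cost polynomial in the length of their coefficients. Constraints other than marginals were raised as an open direction in [15]. Theorem 7.1 replaces the tree by an exact counting oracle, in a real-number model.

The proof has three parts. An identity on junction trees lets us maximize and sum over the states lying outside a given subspace, with no interference from the much heavier states inside it. A sequence of linear programs then locates the Lagrange multipliers in a box whose size does not depend on the data. Finally, the ellipsoid method is run with cuts obtained from the first unbalanced layer of states, in place of the gradient.

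*Related Work.* Tree implementations of proportional fitting are given in [1, 12]. Singh and Vishnoi [18] and Straszak and Vishnoi [20] compute ME distributions from counting oracles, under an interiority or a facet-complexity assumption. Interior-point methods are given in [3] for explicit supports and by Richardson, Halpern and De Sa [17] for bounded treewidth. These results control the objective value and absolute errors in probabilities. Exponentially large multipliers are known to occur in array scaling [10]; see also [20]. For the general difference between nearly satisfying a system and being near its solution, see [8].

Operation bounds independent of the data are known for linear programs with small integer matrices [21, 9] and for separable convex quadratic programs with such matrices [5]. They are also known for matrix scaling [14] and frame scaling [6], where $\varepsilon$ measures the violation of the constraints. We know of no earlier polynomial-time algorithm for relative precision on junction trees, or for the two-stage problem of [15].

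Several ideas below have precedents. The lemmas of Section 3 use sign-conforming solutions, as in proximity theorems for linear programming, and Lemma 3.3 is a nonlinear form of the bound on scaled projections in [19]. Grouping variables by magnitude is central to [22]. Algorithm 2 resembles the sequence of linear programs that defines the nucleolus [16], which was combined with dynamic programming in [13]. Lemma 4.1 is a variant, valid for all additive functions, of the max-marginal factorization [7].

Section 2 fixes the notation and the model of computation. Section 3 gives two sensitivity estimates, and Section 4 contains the tree computations. Section 5 treats consistency and supports, and Section 6 the MCE extension. Section 7 deals with counting oracles, and Section 8 concludes.

## 2. TREES AND DISTRIBUTIONS

### 2.1. Additive functions

Let $X$ be a finite set of variables with finite value sets. We write $\Omega$ for its state space, $\Omega[C]$ for the state space of $C\subseteq X$, and $x_C$ for the restriction of a state $x$. A *probabilistic database* (*pdb*) is a finite set of distributions over subsets of $X$. An *extension* of a pdb is a distribution on $\Omega$ with these marginals. A pdb is *$q$-consistent* if it has an extension whose support lies in $\operatorname{supp}q$.

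A *junction tree* $T$ is a tree whose nodes are subsets of $X$ with union $X$, such that the nodes containing any one variable form a subtree. The *separator* of an arc is the intersection, possibly empty, of its ends. The tree *covers* a pdb if every table of the pdb is over a subset of some node. A *$T$-join* is a set
$$\{x\in\Omega: x_C\in r_C\text{ for all nodes }C\},$$
given by relations $r_C\subseteq\Omega[C]$.

A *node cell* is a node together with one of its states. An *arc cell* is an arc together with a state of its separator. Let $n$ be the number of node cells; there are at most $n$ arc cells. We identify $x\in\Omega$ with the vector in $\{0,1\}^n$ that indicates its node cells.

A scalar or vector function of $x$ is *additive* if it is linear in this vector, that is, if $F(x)=\sum_C F_C(x_C)$. An additive function is always given by its coefficients. Constants are additive.

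### 2.2. Cross-entropy minimization

An *instance* $(W,c,a,b)$ consists of:

- a nonempty set of states $W\subseteq\{0,1\}^n$;
- a scalar additive function $c$;
- an additive function $a$ given by an integer $m\times n$ matrix whose rows have $\ell_1$-norm at most $\Delta$;
- a vector $b\in\mathbb R^m$.

We assume that $a_1=1$ on $W$ and that $b_1=1$. The problem is
$$\text{minimize }\sum_{x\in W}p(x)\bigl(\log p(x)-c(x)\bigr)\quad\text{subject to}\quad p\ge0,\ \ \sum_{x\in W}p(x)a(x)=b. \tag{1}$$
Thus the prior is proportional to $e^c$ on $W$ and vanishes elsewhere. The marginal constraints of a pdb covered by $T$ have this form, with $\Delta\le n$.

**Fact 2.1.** (Csiszár [4]) If (1) is feasible, it has a unique solution $p$. Its support $W^*$ is the union of the supports of all feasible distributions. For some $y^*\in\mathbb R^m$, one has $\log p=c+\langle y^*,a\rangle$ on $W^*$.

A feasible instance is *regular* if $W^*=W$ and the vectors $a(x)$, $x\in W$, span $\mathbb R^m$. Then $y^*$ is unique. Any feasible instance can be made regular without changing its solution. To do so, replace $W$ by $W^*$, and delete each constraint whose component of $a$ depends linearly, on $W^*$, on the preceding components.

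**Example 2.2.** Let $k\ge1$. Take a variable $s$ with values $*,0,\dots,k$ and $i',i''$ for $0\le i<k$. Take a binary variable $g$, and a binary variable $u_E$ for each of the sets
$$E=\{i,i'\},\quad\{i,i''\},\quad\{i',i'',i+1\}\qquad(0\le i<k).$$
Let $s$ be uniform, let $u_E$ indicate that $s\in E$, and let $\Pr(g=1\mid s)=t^\circ(s)$. Here $t^\circ(0)=0$, $t^\circ(k)=3/4$, and $t^\circ=1/2$ otherwise. Let $Q$ consist of the marginals of this distribution on the pairs $\{s,u_E\}$ and $\{g,u_E\}$. The triples $\{s,g,u_E\}$ form a junction tree with $O(k^2)$ cells that covers $Q$.

In an extension of $Q$ only $t(s)=\Pr(g=1\mid s)$ can vary. Its sum over each $E$ is fixed, and so is its total sum. Hence $t=t^\circ+\theta d$ with $0\le\theta\le2^{-k-2}$, where
$$d(i)=2^i,\qquad d(i')=d(i'')=-2^i,\qquad d(*)=-1.$$
For the ME extension $q$, the parameter $\theta$ is interior and
$$\sum_s d(s)\log\frac{t(s)}{1-t(s)}=0.$$
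The terms with $s\ne0$ are nonnegative, and the term with $s=k$ is at least $2^k\log3$. Therefore $0<\theta\le3^{-2^k}$.

Now add to $Q$ the table of a new fair coin, and let $P$ be the point mass at $(s,g)=(0,1)$. The MCE extension is $q$ conditioned on this event. By moving a mass below $3^{-2^k}$ inside the event, we can give the coin any bias in $(0,1)$ in the answer. So an absolute error bound on $q$ would have to involve exponentially many digits.

### 2.3. Model of computation

Until Section 7, the numbers given to an algorithm are rational, and $0<\varepsilon<1$. A rational number is *short* if its bit length is bounded by a polynomial in $n$, $m$, $\log\Delta$ and $\log(1/\varepsilon)$. The data $b$ and $c$ need not be short.

An *operation* is an addition, subtraction, multiplication, division, comparison or *approximate logarithm*. The last takes $t>0$ and an integer $k\ge0$, and returns a multiple of $2^{-k}$ within $2^{-k}$ of $\log t$. We call an algorithm *strongly polynomial* if:

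- the number of operations and the precisions $k$ are bounded by a polynomial in $n$, $m$, $\log\Delta$ and $\log(1/\varepsilon)$;
- all numbers have bit length polynomial in the input length and $\log(1/\varepsilon)$.

Such an algorithm runs in polynomial time on a Turing machine. It may carry out any polynomial-time computation on short numbers. It may also round, by bisection, any number whose magnitude has a short bound.

We use two classical tools.

**Theorem 2.3.** (Frank and Tardos [9]) Given $w\in\mathbb Q^k$ and a positive integer $M$, one can find $\bar w\in\mathbb Z^k$ such that $\langle w,h\rangle$ and $\langle\bar w,h\rangle$ have the same sign for all $h\in\mathbb Z^k$ with $\|h\|_1<M$. The bit length of $\bar w$ and the number of arithmetic operations are polynomial in $k$ and $\log M$. Intermediate numbers have length polynomial in the input length.

**Theorem 2.4.** (Grötschel, Lovász and Schrijver [11, (6.4.9), (6.5.15) and (3.2.1)])

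(i) Let a finite system of linear inequalities of bounded bit length be given by an oracle that returns a violated inequality whenever there is one. In oracle-polynomial time one can find a solution, if there is one. For a rational linear objective, one can find a basic optimal dual solution supported on inequalities of the system, or learn that there is no optimum.

(ii) Let $G\subseteq\mathbb R^m$ be a closed convex set of volume greater than $V$, contained in the ball of radius $R$ about the origin. The central-cut ellipsoid method produces successive rational points $y$, and continues as long as it is given a nonzero rational $g$ with $\langle g,y'-y\rangle\le0$ for all $y'\in G$. The number of points and their bit lengths are polynomial in $m$, $\log R$ and $|\log V|$. Each step takes polynomial time.

## 3. BASES AND LAYERS

Put $K=100\cdot2^n\,m\,m!\,\Delta^m$. This number is short, and we keep its value when constraints are deleted. In this section the instance is regular.

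A *basis* is a sequence $x_1,\dots,x_m$ of states of $W$ whose vectors $a(x_i)$ are linearly independent. Write $a(x)=\sum_i\alpha_i(x)a(x_i)$. The coordinate function $\alpha$ is additive, with short coefficients. By the choice of $K$ and Cramer's rule, for $x\in W$ and $y\in\mathbb R^m$,
$$|W|\le K,\quad\|a(x)\|_1\le K,\quad\|\alpha(x)\|_1\le K,\quad\|y\|_\infty\le K\max_i|\langle y,a(x_i)\rangle|. \tag{2}$$

For $1\le j\le m$, put $v_j=(\alpha_j,\dots,\alpha_m)$, and let $\beta_j$ be the vector of the last $m-j+1$ coordinates of $b$ in the basis. The *$j$-th layer* is
$$W_j=\{x\in W:v_j(x)\ne0\}.$$
It consists of the states with $a(x)$ outside the span of $a(x_1),\dots,a(x_{j-1})$. In particular $W_1=W$. The constraints imply
$$\sum_{x\in W_j}p(x)v_j(x)=\beta_j. \tag{3}$$

Fix $j$ and write $v=v_j$. In the next three statements, sums run over $W_j$.

**Fact 3.1.** Suppose that $\sum g(x)v(x)=h$ and that the vectors $v(x)$ with $g(x)\ne0$ are linearly independent. Then $\|g\|_1\le K\|h\|_1$. If $h=\pm v(x')$ for some $x'\in W$, then $\|g\|_1\le K$.

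*Proof.* The states $x_1,\dots,x_{j-1}$ together with the support of $g$ extend to a second basis. By (2) for that basis, every $v(x')$ is a combination of the $v$-vectors of its last $m-j+1$ members, with unique coefficients of $\ell_1$-norm at most $K$. This proves the second claim. The first follows by linearity, since $v(x_j),\dots,v(x_m)$ are the unit vectors. □

We say that $g$ *conforms* to $d$ if $g(x)\ne0$ implies $g(x)d(x)>0$.

**Lemma 3.2.** Let $\nu,\nu'$ be positive functions on $W_j$ with $\log(\nu'/\nu)=\langle z,v\rangle$ for some $z$. Then
$$\sum|\nu'-\nu|\le K\Bigl\|\sum(\nu'-\nu)v\Bigr\|_1.$$

*Proof.* Put $d=\nu'-\nu$ and $h=\sum dv$. Consider the polyhedron of functions $g$ that conform to $d$ and satisfy $\sum gv=h$. Since $d$ and $\langle z,v\rangle$ have the same sign, every such $g$ satisfies $\sum|g|\,|\langle z,v\rangle|=\langle z,h\rangle$. So the polyhedron is bounded, and $d$ is a convex combination of its vertices. The support of a vertex has independent $v$-vectors, so Fact 3.1 applies to each vertex. □

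**Lemma 3.3.** Let $\nu,\nu'$ be positive functions on $W_j$ with $\sum\nu v=\sum\nu'v$. Suppose that $\log(\nu'/\nu)=\langle z,v\rangle+h$ with $|h|\le\eta$. Then $|\log(\nu'/\nu)|\le(K+1)\eta$ on $W_j$.

*Proof.* Put $d=\nu'-\nu$, and fix $x$ with $d(x)\ne0$. The functions $g$ that conform to $d$ and satisfy $\sum gv=0$ and $|g(x)|=1$ form a nonempty pointed polyhedron. Take a vertex $g$. Its support, with $x$ removed, has independent $v$-vectors. Hence $\|g\|_1\le K+1$ by Fact 3.1. Every term $g\log(\nu'/\nu)$ is nonnegative, so
$$\Bigl|\log\frac{\nu'(x)}{\nu(x)}\Bigr|\le\sum g\log\frac{\nu'}{\nu}=\sum gh\le(K+1)\eta.\qquad\square$$

**Corollary 3.4.** Let $p,p'$ solve two feasible instances $(W,c,a,b)$ and $(W,c',a,b)$ with $|c-c'|\le\eta$ on $W$. Then they have the same support, and $|\log p-\log p'|\le(K+1)\eta$ on it.

*Proof.* By Fact 2.1 the support does not depend on $c$. Make both instances regular and apply Lemma 3.3 with $j=1$. □

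## 4. TREE COMPUTATION ON A LAYER

Our algorithms access $W$ only through two tasks. In both, $\ell$ is any rational additive function and $v$ is an additive vector function with short coefficients.

(*Selection*) Find a state $x^\circ$ that maximizes $\ell$ on $\{x\in W:v(x)\ne0\}$, or report that this set is empty.

(*Summation*) Given such an $x^\circ$ and a short $\eta>0$, compute $\sum_{x\in W}e^{\ell(x)-\ell(x^\circ)}v(x)$ with error at most $\eta$.

The condition $v(x)\ne0$ is not local to a node. Moreover, states with $v(x)=0$ may outweigh $x^\circ$ by a doubly exponential factor. If the sum were computed from node marginals in the usual way, their contributions would have to cancel to exponentially many digits. The following identity removes both difficulties.

Let $W$ be a $T$-join. Order its states by $\ell$, and break ties by the injective additive function that reads $x\in\{0,1\}^n$ as a binary integer. For each node cell or arc cell $z$ that occurs in a state of $W$, its *representative* $x^z$ is the greatest state of $W$ having that cell. Put $s(z)=1$ for node cells and $s(z)=-1$ for arc cells.

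**Lemma 4.1.** For every additive function $F$ and every $x\in W$,
$$F(x)=\sum_{z\text{ a cell of }x}s(z)F(x^z). \tag{4}$$
Every representative in this sum satisfies $\ell(x^z)\ge\ell(x)$.

*Proof.* The last claim holds by definition. Consider an arc $CC'$ with separator $S$. The states of $W$ that agree with $x$ on $S$ are obtained by choosing, independently, an admissible assignment on each side of the arc. Since the order is additive, each side has a unique best assignment. Let $G_{CC'}$ be the sum of the node terms of $F$ on the side of $C'$, evaluated at the best assignment for that side.

The representative of the cell of $x$ at this arc uses the best assignment on both sides. Its $F$-value is $G_{CC'}+G_{C'C}$.

The representative of the cell of $x$ at the node $C$ uses the best assignment beyond each arc at $C$, since otherwise it could be improved without changing $x_C$. Its $F$-value is $F_C(x_C)+\sum_{C'}G_{CC'}$, where $C'$ runs over the neighbours of $C$.

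In the right-hand side of (4), each $G_{CC'}$ therefore occurs once with each sign. What remains is $\sum_CF_C(x_C)$. □

**Theorem 4.2.** For a $T$-join, Selection and Summation have strongly polynomial algorithms.

*Proof.* There are at most $2n$ representatives. Each is found exactly by max-sum propagation on $T$, which uses additions and comparisons only.

If $v(x)\ne0$, then (4) gives a representative with $v(x^z)\ne0$ and $\ell(x^z)\ge\ell(x)$. So Selection is solved by inspecting the representatives.

For Summation, let $\theta(z)$ be the sum of $e^{\ell(x)-\ell(x^z)}$ over the states $x\in W$ having the cell $z$. Then $1\le\theta(z)\le2^n$. By (4),
$$\sum_{x\in W}e^{\ell(x)-\ell(x^\circ)}v(x)=\sum_z s(z)\,\theta(z)\,e^{\ell(x^z)-\ell(x^\circ)}\,v(x^z).$$
The terms with $v(x^z)=0$ are recognized exactly and omitted. In every other term $\ell(x^z)\le\ell(x^\circ)$. All remaining factors thus have short bounds, and it suffices to compute each of them to polynomially many binary places.

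For $t\ge0$, both $e^{-t}$ and $\log(1+e^{-t})$ can be computed to such precision in polynomially many operations. If $t$ exceeds a polynomial threshold, return zero; otherwise round $t$ to a short number and evaluate.

Finally, compute $\log\theta(z)$ by sum-product propagation on logarithms, using
$$\log(e^t+e^{t'})=\max(t,t')+\log(1+e^{-|t-t'|}).$$
This function does not increase the maximum error of its arguments, and messages that are added come from disjoint subtrees. The final error is therefore at most the sum of the errors of the individual evaluations. □

## 5. THE CONSISTENCY PROBLEMS

### 5.1. Linear programs on a layer

Let $v,V$ be additive vector functions with short coefficients, and put $W'=\{x\in W:v(x)\ne0\}$. Let $F$ be a rational additive function and $g$ a rational vector; neither need be short. Consider the program
$$\text{maximize }\sum_{x\in W'}\lambda(x)F(x)\quad\text{subject to}\quad\lambda\ge0,\ \ \sum_{x\in W'}\lambda(x)V(x)=g. \tag{5}$$
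A solution is *basic* if the vectors $V(x)$ on its support are linearly independent.

**Lemma 5.1.** Using Selection, a strongly polynomial algorithm finds a basic optimal solution of (5), or reports that (5) has no optimum.

*Proof.* Clear denominators so that $V$ is integral. Consider sets $B\subseteq W'$ whose $V$-vectors form a basis of the span of $V(W')$. For such a set write $V(x)=\sum_{x'\in B}\gamma_{x'}(x)V(x')$. Call $B$ *optimal* if $g$ is a nonnegative combination of $V(B)$ and
$$F(x)\le\sum_{x'\in B}\gamma_{x'}(x)F(x')\qquad(x\in W').$$
The program has an optimum exactly when an optimal $B$ exists. In that case the combination expressing $g$ is an optimal solution.

By Cramer's rule, these conditions depend only on the signs of certain integer linear forms in $g$ and in the coefficients of $F$. The same is true of the support of the combination expressing $g$. The $\ell_1$-norms of these forms have a short bound that can be computed from $V$. Theorem 2.3 thus gives short $\bar g,\bar F$ with the same optimal sets $B$ and the same supports.

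The rounded program is the dual of minimizing $\langle\bar g,z\rangle$ subject to $\langle z,V(x)\rangle\ge\bar F(x)$ for $x\in W'$. Selection with $\ell=\bar F-\langle z,V\rangle$ is a separation oracle for this system. By Theorem 2.4(i), we either learn that there is no optimum or obtain a basic optimal solution of the rounded program. Let $S$ be its support.

The minimization problem has an optimal point at which the tight inequalities have the rank of $V(W')$. By complementary slackness they include those of $S$. Hence $S$ extends to an optimal $B$. This set is also optimal for the original data, and the corresponding solution again has support $S$. We recover it by solving $\sum_{x\in S}\lambda(x)V(x)=g$. □

### 5.2. The support

Let $L$ be a subspace spanned by some vectors $a(x)$. By "$a$ modulo $L$" we mean the composition of $a$ with a linear map that has kernel $L$ and short coefficients.

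**Algorithm 1.**

*Input:* An instance $(W,c,a,b)$.
*Output:* "Infeasible", or an additive function $\xi$.

(1) Find a basic $\lambda\ge0$ on $W$ with $\sum\lambda a=b$. If there is none, return "Infeasible". Otherwise let $L$ be the span of $a(\operatorname{supp}\lambda)$.

(2) Let $v$ be $a$ modulo $L$. Look for a basic $\lambda\ge0$ on $\{x\in W:v(x)\ne0\}$ with $\sum\lambda v=0$ and $\sum\lambda=1$. If there is one, add $a(\operatorname{supp}\lambda)$ to the generators of $L$ and repeat this step.

(3) Find $z$ with $\langle z,v(x)\rangle\ge1$ for all $x\in W$ with $v(x)\ne0$. Return $\xi=\langle z,v\rangle$.

**Theorem 5.2.** Using Selection, Algorithm 1 is strongly polynomial and decides feasibility. In the feasible case, $\xi=0$ on $W^*$ and $\xi\ge1$ on $W\setminus W^*$. If $W$ is a $T$-join, then so is $W^*$, and its relations can be computed by a strongly polynomial algorithm.

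*Proof.* Steps (1) and (2) are cases of Lemma 5.1 with $F=0$; for step (1), note that $a$ never vanishes. Each repetition of step (2) increases $\dim L$. When the repetitions stop, $z$ exists by Gordan's theorem of the alternative. It is found by Theorem 2.4(i) with Selection as the oracle.

We claim that $L$ is always spanned by vectors $a(x)$ with $x\in W^*$. This holds after step (1). Suppose that it holds, and let $\lambda\ge0$ satisfy $\sum\lambda a\in L$. Then $\sum\lambda a=\sum ga$ for some $g$ supported in $W^*$. For small $t>0$ the function $p+t(\lambda-g)$ is feasible, so $\operatorname{supp}\lambda\subseteq W^*$. This proves the claim. Taking $\lambda$ to be a point mass also shows that $v(x)=0$ implies $x\in W^*$.

Conversely, $b\in L$ gives $\sum pv=0$. If $p$ gave positive mass to $\{v\ne0\}$, its normalized restriction to that set would solve the system in step (2). At termination, therefore, $W^*=\{x\in W:v(x)=0\}$. This proves the assertion on $\xi$.

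Let $W$ be a $T$-join, and take representatives for $\ell=-\xi$. A cell $z$ occurs in $W^*$ exactly when $\xi(x^z)=0$. If all node cells of a state $x$ occur in $W^*$, then $x\in W$, and all its arc cells occur in $W^*$ as well. By (4), $\xi(x)=0$. So $W^*$ is the join of the node cells with $\xi(x^z)=0$. □

Repeated Selection on $W^*$, with $\ell=0$ and with $v$ equal to $a$ modulo the span found so far, yields a basis of the span of $a(W^*)$. Thus the instance can be made regular by a strongly polynomial algorithm. In the same way, any independent sequence of states can be completed to a basis.

## 6. THE MINIMUM CROSS-ENTROPY EXTENSION PROBLEM

In Subsections 6.1 and 6.2 the instance is regular, so that $\log p=c+\langle y^*,a\rangle$ on $W$.

### 6.1. Locating the multipliers

We choose the states of a basis one at a time, together with estimates $t_j$ of their log-probabilities. The mass of a layer is governed either by its right-hand side $\beta_j$ or by a family of states whose vectors balance one another. The numbers $\sigma$ and $\tau$ below measure these two effects.

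**Algorithm 2.**

*Input:* A regular instance.
*Output:* A vector $y_0\in\mathbb Q^m$.

For $j=1,\dots,m$ do the following.

(1) Complete $x_1,\dots,x_{j-1}$ to a temporary basis. Write $v=v_j$ and $\beta=\beta_j$, and put
$$f(x)=c(x)+\sum_{i<j}\alpha_i(x)\bigl(t_i-c(x_i)\bigr).$$

(2) Compute $\sigma$ within $1$ of $\log\|\beta\|_1$, with $\sigma=-\infty$ if $\beta=0$. Compute
$$\tau=\max\Bigl\{\sum\lambda f:\ \lambda\ge0\text{ on }W_j,\ \sum\lambda v=0,\ \sum\lambda=1\Bigr\}, \tag{6}$$
with $\tau=-\infty$ if this program is infeasible. Put $t_j=\max(\sigma,\tau)$.

(3) If $\tau\ge\sigma$, let $\lambda$ be a basic optimal solution of (6). Otherwise let $\lambda$ be a basic optimal solution of
$$\max\Bigl\{\sum\lambda(f-t_j):\ \lambda\ge0\text{ on }W_j,\ \sum\lambda v=\beta\Bigr\}. \tag{7}$$
Let $x_j$ be a state at which $\lambda$ is largest, and discard the temporary states.

Return the solution $y_0$ of the equations $c(x_j)+\langle y_0,a(x_j)\rangle=t_j$ for $1\le j\le m$.

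**Lemma 6.1.** Using Selection, Algorithm 2 is well defined and strongly polynomial. Its output satisfies $\|y_0-y^*\|_\infty\le K^{4m+1}$.

*Proof.* We show by induction that $|\log p(x_j)-t_j|\le K^{4j}$. The bound on $y_0$ then follows from (2). Fix $j$, and write $t=t_j$ and $B=K^{4(j-1)}$. Sums run over $W_j$.

*The programs have solutions.* If $\beta=0$, then (6) is feasible by (3). So $t$ is finite. Since $t\ge\tau$, Farkas' lemma gives $z$ with
$$f+\langle z,v\rangle\le t\quad\text{on }W_j. \tag{8}$$
Program (7) is feasible by (3) and bounded by (8). It is used only when $\beta\ne0$, so $\lambda\ne0$ in both cases. As $x_j\in W_j$, the chosen states remain independent.

*An auxiliary solution.* The function $w\mapsto\sum\bigl(e^{f+\langle w,v\rangle}-p\,\langle w,v\rangle\bigr)$ is coercive, because $p>0$ and the vectors $v(x)$ span their space. At a minimizer $z'$, the function $p'=e^{f+\langle z',v\rangle}$ satisfies $\sum p'v=\beta$.

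On the other hand,
$$\log p(x)=c(x)+\sum_{i=1}^m\alpha_i(x)\bigl(\log p(x_i)-c(x_i)\bigr)$$
in the temporary basis. By induction and (2), it follows that $\log p=f+\langle z^*,v\rangle+h$ for some $z^*$, with $|h|\le KB$. Lemma 3.3 gives
$$|\log p-\log p'|\le2K^2B\quad\text{on }W_j. \tag{9}$$

*An upper bound on $p'$.* By (8), the function $\nu=e^{f+\langle z,v\rangle}$ is at most $e^t$. Hence
$$\Bigl\|\sum(p'-\nu)v\Bigr\|_1\le e^{t+1}+K^2e^t\le2K^2e^t.$$
Lemma 3.2 gives $p'\le3K^3e^t\le e^{t+K}$. So $\psi=t+K-\log p'$ is nonnegative on $W_j$.

*A lower bound at $x_j$.* If $\tau\ge\sigma$, then $\sum\lambda\log p'=\sum\lambda f=t$. Thus $\sum\lambda\psi=K\sum\lambda$.

If $\sigma>\tau$, then $p'$ is feasible for (7), and the optimality of $\lambda$ gives
$$\sum\lambda(\log p'-t)=\sum\lambda(f-t)+\langle z',\beta\rangle\ \ge\ \sum p'(f-t)+\langle z',\beta\rangle=\sum p'(\log p'-t).$$
Since $u\log u\ge-1/e$ for $u>0$, the last sum is at least $-Ke^{t-1}$. Also $e^{t-1}\le\|\beta\|_1\le K\sum\lambda$.

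In both cases, therefore, $\sum\lambda\psi\le(K+K^2)\sum\lambda$. A basic solution has at most $m+1\le K$ nonzero values, so $\lambda(x_j)\ge K^{-1}\sum\lambda$. As $\psi\ge0$, we obtain $\psi(x_j)\le2K^3$, and hence $|\log p'(x_j)-t|\le2K^3$. With (9),
$$|\log p(x_j)-t|\le2K^3+2K^2B\le K^4B.$$
This completes the induction.

*Complexity.* The programs are solved by Lemma 5.1. A basic solution of (6) is short. So $t_j$ is either an approximate logarithm, or a linear combination with short coefficients of $t_1,\dots,t_{j-1}$ and the coefficients of $c$. Over a common denominator, bit lengths grow by an additive polynomial amount in each round. □

### 6.2. Refining the multipliers

Let $y\in\mathbb Q^m$, and put $\ell=c+\langle y,a\rangle$ and $\mu=e^\ell$. A basis is *greedy at $y$* if each $x_j$ maximizes $\ell$ on $W_j$. Such a basis is found by $m$ calls of Selection. For a greedy basis, define the *residual of the $j$-th layer* by
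$$r_j=\frac{\sum_{x\in W_j}\mu(x)v_j(x)-\beta_j}{\mu(x_j)+\|\beta_j\|_1}.$$
Its components are denoted by $r_{ji}$ for $j\le i\le m$. By (2), $\|r_j\|_1\le K^2$. For the analysis, put
$$u_i=\langle y^*-y,a(x_i)\rangle=\log\frac{p(x_i)}{\mu(x_i)},\qquad U_j=\max_{i<j}|u_i|,\qquad U_1=0.$$

The next lemma assumes that the errors at $x_1,\dots,x_{j-1}$ are small. It says that a small residual then certifies $x_j$, while a large residual separates $y$ from $y^*$. Neither conclusion depends on how little mass the layer has.

**Lemma 6.2.** Let $0<\delta\le K^{-6}$.

(i) If $U_j\le\delta$ and $\|r_j\|_1\le\delta$, then $|u_j|\le K^5\delta$.

(ii) If $U_j\le K^{-4}\delta$ and $\|r_j\|_1\ge\delta$, then $\sum_{i\ge j}r_{ji}u_i\le-K^{-4}\delta^2$.

*Proof.* Divide $\mu$, $p$ and $\beta_j$ by $\mu(x_j)$. This changes neither $r_j$ nor the $u_i$. Now $\mu(x_j)=1$, and $\mu\le1$ on $W_j$. Write $v=v_j$, $u=(u_j,\dots,u_m)$ and $M=1+\|\beta_j\|_1$, and let sums run over $W_j$. By (3) and (2),
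$$Mr_j=\sum(\mu-p)v,\qquad\log(p/\mu)=\langle u,v\rangle+h,\qquad|h|\le KU_j,$$
where $h=\sum_{i<j}u_i\alpha_i$. Note that $h(x_j)=0$.

*Proof of (i).* We have $M\le1+K^2+M\|r_j\|_1$, so $M\le K^3$. Put $\nu=\mu e^h$. Then $|\nu-\mu|\le2K\delta$ on $W_j$, and hence
$$\Bigl\|\sum(p-\nu)v\Bigr\|_1\le K^3\delta+2K^3\delta.$$
Lemma 3.2 applies to $\nu$ and $p$. At $x_j$ it gives $|e^{u_j}-1|\le3K^4\delta\le1/2$. Therefore $|u_j|\le6K^4\delta\le K^5\delta$.

*Proof of (ii).* Put $D=\sum|p-\mu|$. Then $D\ge M\|r_j\|_1/K\ge M\delta/K\ge\delta/K$. By the mean value theorem and the Cauchy–Schwarz inequality,
$$\sum(p-\mu)\log\frac p\mu\ \ge\ \sum\frac{(p-\mu)^2}{\max(p,\mu)}\ \ge\ \frac{D^2}{\sum\max(p,\mu)}\ \ge\ \frac{D^2}{K+D}.$$
Consequently
$$-M\langle r_j,u\rangle=\sum(p-\mu)\Bigl(\log\frac p\mu-h\Bigr)\ge D\Bigl(\frac D{K+D}-KU_j\Bigr)\ge D\Bigl(\frac\delta{2K^2}-\frac\delta{K^3}\Bigr)\ge\frac{M\delta^2}{K^4}.\qquad\square$$

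Fix the short numbers
$$R=K^{4m+1},\qquad\delta_j=\varepsilon K^{-10(m-j+1)},\qquad\gamma=\frac{\delta_1^2}{2K^4},\qquad\eta=\frac\gamma{3KR}.$$
Note that $\eta\le\delta_1$.

**Algorithm 3.**

*Input:* A point $y$ with $\|y-y_0\|_\infty\le2R$.
*Output:* "Accept", or a vector $g$.

(1) Find a greedy basis at $y$.

(2) For every $j$, compute a short vector $\tilde r_j$ with $\|\tilde r_j-r_j\|_1\le\eta$.

(3) If $\|\tilde r_j\|_1\le2\delta_j$ for all $j$, accept. Otherwise take the least $j$ for which this fails, and return $g=\sum_{i\ge j}\tilde r_{ji}\,a(x_i)$.

**Lemma 6.3.** Using Selection and Summation, Algorithm 3 is strongly polynomial. If it accepts, then $|c+\langle y,a\rangle-\log p|\le\varepsilon$ on $W$. Otherwise $g\ne0$, and $\langle g,y'-y\rangle\le0$ for all $y'$ in the cube
$$G=\{y':\|y'-y^*\|_\infty\le\gamma K^{-4}\}.$$

*Proof.* Summation approximates $S_j=\sum_x e^{\ell(x)-\ell(x_j)}v_j(x)$, and $\|S_j\|_1\le K^2$. If $\beta_j=0$, then $r_j=S_j$. Otherwise
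$$r_j=\omega S_j-(1-\omega)\frac{\beta_j}{\|\beta_j\|_1},\qquad\omega=\frac1{1+e^d},\qquad d=\log\|\beta_j\|_1-\ell(x_j).$$
The number $\omega$ is a 1-Lipschitz function of $d$, and it is computed from $e^{-|d|}$ and the sign of $d$. One approximate logarithm, followed by an evaluation as in Theorem 4.2, gives it to the required precision. This proves the claim on complexity.

Suppose that the test in step (3) is passed by all indices $i<j$. Then $\|r_i\|_1\le3\delta_i$ for these indices. We claim that $|u_i|\le K^6\delta_i$ for all of them. If this holds below $i$, then $U_i\le K^{-4}\delta_i$. Lemma 6.2(i) with $\delta=3\delta_i$ then gives $|u_i|\le3K^5\delta_i$, which proves the claim.

If the algorithm accepts, every $|u_i|$ is at most $K^6\delta_m=\varepsilon K^{-4}$. Since $\log(p/\mu)=\sum_iu_i\alpha_i$, the error bound follows from (2).

Otherwise let $j$ be the least failing index. Then $U_j\le K^{-4}\delta_j$ and $\|r_j\|_1\ge\delta_j$. Lemma 6.2(ii) gives $\sum_{i\ge j}r_{ji}u_i\le-2\gamma$. By Lemma 6.1, $\|y^*-y\|_\infty\le3R$, so $|u_i|\le3KR$ for all $i$. Hence
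$$\langle g,y^*-y\rangle=\sum_{i\ge j}\tilde r_{ji}u_i\le-2\gamma+3KR\eta=-\gamma.$$
In particular $g\ne0$. Finally $\|g\|_1\le(K^2+1)K\le K^4$, which gives the assertion on $G$. □

### 6.3. The main theorems

**Theorem 6.4.** Let $(W,c,a,b)$ be a rational instance in which $W$ is a $T$-join. An algorithm that is strongly polynomial in the sense of Subsection 2.3 decides whether (1) is feasible. If it is, the algorithm returns $\operatorname{supp}p$ as a $T$-join, together with a rational vector $y$ such that
$$|c(x)+\langle y,a(x)\rangle-\log p(x)|\le\varepsilon\qquad\text{for all }x\in\operatorname{supp}p.$$

*Proof.* By Theorems 4.2 and 5.2 we can decide feasibility and pass to a regular instance on a $T$-join. Deleted constraints receive the multiplier zero. Compute $y_0$ by Algorithm 2.

The cube $G$ lies in the box $\|y-y_0\|_\infty\le2R$, and its volume is known and short. Run the method of Theorem 2.4(ii) for $G$, in the variable $y-y_0$. Answer a point outside the box with the outer normal of a violated side. Pass a point inside the box to Algorithm 3, and stop if it is accepted.

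By Lemma 6.3 every answer is a valid cut for $G$. The method can receive only polynomially many such cuts, so some point is accepted within that number of steps. That point has the required accuracy. All cuts and all differences $y-y_0$ are short, so the whole algorithm is strongly polynomial. □

We now return to priors that are themselves defined by marginals. Let $P_1,\dots,P_k$ be pdb's and let $q_0$ be uniform. As long as $P_i$ is $q_{i-1}$-consistent, let $q_i$ be the MCE extension of $P_i$ with respect to $q_{i-1}$. The case $k=1$ is the consistency and ME problem. The problem of [15] is the case $(P_1,P_2)=(Q,P)$.

**Theorem 6.5.** Let $P_1,\dots,P_k$ be rational pdb's covered by a given junction tree $T$. Let $N$ be the total number of node cells of $T$ and of entries of the pdb's. There is an algorithm that either finds the first $i$ for which $P_i$ is not $q_{i-1}$-consistent, or returns:

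(i) the support of $q_k$, as a $T$-join;

(ii) a rational additive function $\ell$ with $|\ell-\log q_k|\le\varepsilon$ on that support.

It uses a number of operations, in the sense of Subsection 2.3, that is polynomial in $N$, $k$ and $\log(1/\varepsilon)$. On a Turing machine it takes time polynomial in these quantities and in the input length.

*Proof.* Every stage has $\Delta\le N$ and $m\le N+1$. Choose $K$ large enough for all stages, and put $\varepsilon'=\varepsilon(K+2)^{-k}$. Start with $W=\Omega$ and $c=0$. At stage $i$ apply Theorem 6.4, with accuracy $\varepsilon'$, to the constraints of $P_i$. The support and the additive function that it returns become $W$ and $c$ for the next stage.

Feasibility and supports do not depend on $c$, so they are exact at every stage. Let $e_i$ be the maximum error in $\log q_i$ on its support. Then $e_1\le\varepsilon'$, and Corollary 3.4 gives
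$$e_i\le(K+1)e_{i-1}+\varepsilon'.$$
Hence $e_k\le(K+2)^k\varepsilon'=\varepsilon$.

The number $\log(1/\varepsilon')$ is polynomial in $N$, $k$ and $\log(1/\varepsilon)$. The coefficients returned by a stage are linear combinations, with short coefficients, of $1$, the coefficients it received, and the approximate logarithms $\sigma$ of Algorithm 2. Over a common denominator, their bit length thus grows by an additive polynomial amount at each stage. □

**Corollary 6.6.** In the setting of Theorem 6.5, suppose that $q_k$ exists. Let $E$ and $E'$ be events that fix the values of arbitrary sets of variables. Within the same bounds, one can decide whether $q_k(E)$ and $q_k(E\cap E')$ are positive. If both are, one can compute $\log q_k(E'\mid E)$ with error at most $\varepsilon$.

*Proof.* Apply Theorem 6.5 with accuracy $\varepsilon/4$. The intersections of the support with $E$ and with $E\cap E'$ are $T$-joins, so their emptiness is decided by propagation. On each of them, compute $\log\sum e^\ell$ with error at most $\varepsilon/4$, as in Theorem 4.2. The difference of the two results has error at most $\varepsilon$. □

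In particular, the node and separator marginals that form the tree-representation of [15] are obtained to relative precision. If the graph joining variables that share a table has bounded treewidth, a suitable tree with polynomially many cells can be found in polynomial time [2]. In that case the tree need not be supplied.

## 7. COUNTING ORACLES

Algorithms 1–3 use the tree only through Selection and Summation. Now let $W$ be any nonempty subset of $\{0,1\}^n$, and let "additive" mean linear. A constant coordinate can be appended, so that constants are additive. A *counting oracle* returns
$$Z(w)=\sum_{x\in W}w^x,\qquad w^x=\prod_iw_i^{x_i},$$
for any positive real vector $w$. In this section only, $x_i$ denotes the $i$-th coordinate of $x$. Real arithmetic, comparisons, $\exp$, $\log$ and oracle calls are exact and have unit cost. No claim is made about bit lengths.

**Theorem 7.1.** Let $(W,c,a,b)$ be a rational instance in which $W$ is given by a counting oracle. In the real-number model just described, one can decide feasibility and, in the feasible case, find:

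(i) a linear function $\xi$ with $\operatorname{supp}p=\{x\in W:\xi(x)=0\}$;

(ii) a vector $y$ with $|c+\langle y,a\rangle-\log p|\le\varepsilon$ on $\operatorname{supp}p$.

The number of operations and oracle calls is polynomial in $n$, $m$, $\log\Delta$ and $\log(1/\varepsilon)$.

*Proof.* It suffices to implement Selection and Summation on $W$ and on $W^*$.

Doubling $w_i$ increases $Z$ by $\sum_xw^xx_i$. Taking such differences in up to three coordinates gives $\sum_xw^xF(x)$ exactly, for any polynomial $F$ of degree at most three. This includes Summation on $W$.

For Selection, use Theorem 2.3 to replace $\ell$ by a short integer function $\bar\ell$ that orders $\{0,1\}^n$ in the same way. The function
$$\ell'(x)=2^n\bar\ell(x)+\sum_i2^{i-1}x_i$$
is injective and refines this order. Scale $v$ to be integral, let $B\ge1$ be a short bound on $\|v(x)\|_2^2$, and choose $w$ so that $w^x=(2^{n+1}B)^{\ell'(x)}$.

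Consider the measure $w^x\|v(x)\|_2^2$ on $W$. It is zero exactly when $v$ vanishes on $W$. Otherwise let $x^\circ$ maximize $\ell'$ on $\{x\in W:v(x)\ne0\}$. This state has mass at least $w^{x^\circ}$, and all other states together have mass at most $w^{x^\circ}/2$. So $x^\circ_i=1$ exactly when the event $x_i=1$ carries more than half of the total mass. Both masses are sums of the kind computed above.

Algorithm 1 can now be run, and it gives $\xi$. To work on $W^*$, replace $\ell$ by $\ell-M\xi$. Let $A$ be the $\ell_1$-norm of the coefficients of $\ell$. For $M>A$, Selection on $W$ returns a correct state of $W^*$ whenever $W^*$ has a state with $v\ne0$, and we recognize this case by evaluating $\xi$. In Summation, the states outside $W^*$ contribute at most $2^ne^{A-M}\max_x\|v(x)\|_1$. We choose $M$ so that this is below the allowed error. The proof of Theorem 6.4 now applies. □

The theorem covers, for example, the spanning trees of a graph and the perfect matchings of a planar graph, for which $Z$ is a determinant or a Pfaffian. Unlike [18, 20], it needs no assumption on the position of $b$ or on the facets of the convex hull of $a(W)$, and it gives relative precision. Its model of computation is stronger than theirs.

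## 8. CONCLUSIONS

On a given junction tree, the three tasks of [15] can be carried out in time polynomial in the size of the tables, the input length and $\log(1/\varepsilon)$. The number of operations has a bound that does not depend on the given probabilities. The accuracy is relative and uniform over all states of the support, which is what allows one extension to serve as the prior for the next.

The polynomials involved have high degree, because the algorithm relies on the ellipsoid method and on simultaneous Diophantine approximation. It remains to find a practical method with the same guarantee, to treat inequality constraints, and to determine which counting oracles admit a version of Theorem 7.1 with polynomial bit complexity.

## REFERENCES

[1] J.-H. Badsberg and F. M. Malvestuto: An implementation of the iterative proportional fitting procedure by propagation trees. Comput. Statist. Data Anal. *37* (2001), 297–322.

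[2] H. L. Bodlaender: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. *25* (1996), 1305–1317.

[3] P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter: Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110.

[4] I. Csiszár: I-divergence geometry of probability distributions and minimization problems. Ann. Probab. *3* (1975), 146–158.

[5] B. Cui, H. Li, and X. Miao: Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

[6] D. Dadush and A. Ramachandran: Strongly polynomial frame scaling to high precision. In: Proc. SODA 2024. arXiv:2402.04799.

[7] A. P. Dawid: Applications of a general propagation algorithm for probabilistic expert systems. Statist. Comput. *2* (1992), 25–36.

[8] K. Etessami and M. Yannakakis: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. *39* (2010), 2531–2597.

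[9] A. Frank and É. Tardos: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica *7* (1987), 49–65.

[10] W. C. Franks and P. Reichenbach: Barriers for recent methods in geodesic optimization. In: Proc. Computational Complexity Conference 2021.

[11] M. Grötschel, L. Lovász, and A. Schrijver: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin 1988.

[12] R. Jiroušek and S. Přeučil: On the effective implementation of the iterative proportional fitting procedure. Comput. Statist. Data Anal. *19* (1995), 177–189.

[13] J. Könemann and J. Toth: A general framework for computing the nucleolus via dynamic programming. In: Proc. SAGT 2020.

[14] N. Linial, A. Samorodnitsky, and A. Wigderson: A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. Combinatorica *20* (2000), 545–568.

[15] F. M. Malvestuto: Tree and local computations in a cross-entropy minimization problem with marginal constraints. Kybernetika *46* (2010), 621–654.

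[16] M. Maschler, B. Peleg, and L. S. Shapley: Geometric properties of the kernel, nucleolus, and related solution concepts. Math. Oper. Res. *4* (1979), 303–338.

[17] O. E. Richardson, J. Y. Halpern, and C. De Sa: Inference for probabilistic dependency graphs. In: Proc. UAI 2023. arXiv:2311.05580.

[18] M. Singh and N. K. Vishnoi: Entropy, optimization and counting. In: Proc. STOC 2014. arXiv:1304.8108.

[19] G. W. Stewart: On scaled projections and pseudoinverses. Linear Algebra Appl. *112* (1989), 189–193.

[20] D. Straszak and N. K. Vishnoi: Maximum entropy distributions: bit complexity and stability. In: Proc. COLT 2019. arXiv:1711.02036.

[21] É. Tardos: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. *34* (1986), 250–256.

[22] S. A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Programming *74* (1996), 79–120.
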